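# The control strength needed for Heisenberg-limited Hamiltonian learning under Markovian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error correction can restore the Heisenberg limit under Markovian noise, but the standard criterion for this assumes arbitrarily fast control. We determine when control of precision-independent strength is enough. We consider a probe of fixed finite dimension with known, control-independent jump operators, a noiseless ancilla, and ideal Hamiltonian and dissipative control of both. The answer depends on one number $m$: the largest $r$ for which the unknown Hamiltonian terms are linearly independent modulo the operators $E^\dagger F$, where $E$ and $F$ are products of at most $r$ jump operators. If $m=\infty$, adaptively chosen static controls of constant strength reach error $\epsilon$ in time $O(1/\epsilon)$. If $m$ is finite, no control of bounded strength and pulse rate does so, even with time dependence and feedback. For $1\le m<\infty$, the Heisenberg limit costs a strength or pulse rate $\Theta(\epsilon^{-1/m})$. In this case we also find, up to logarithms, the full trade-off between time, strength and the number of discrete operations for piecewise static control above a constant strength.

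---

A coefficient of a Hamiltonian can at best be learned to error $\epsilon$ in an evolution time of order $1/\epsilon$. Reaching this Heisenberg limit generally requires control [1], and some protocols need faster control as $\epsilon$ decreases [2]. Brahmachari, Zhu, Marvian and Tong showed that this growth is avoidable in a closed system of fixed size, where static fields of constant strength suffice [3]. For one qubit they also proved a lower bound involving the evolution time, the field strength and the number of discrete operations. Their method has since been extended to lattices, with polylogarithmic field strength [4]. Ref. [3] closes by suggesting error correction as a remedy for decoherence. This raises the question of whether precision-independent control survives the presence of noise.

For unlimited control, the effect of Markovian noise is well understood. The Heisenberg limit is attainable exactly when the signal lies outside the span of $I$, $L_j$, $L_j^\dagger$ and $L_i^\dagger L_j$, where the $L_j$ are the jump operators [5–8]. This is the Hamiltonian-not-in-Lindblad-span (HNLS) condition. The protocols behind it correct each jump before the next one occurs.

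Less is known at finite speed. Finite correction rates have been analyzed for particular codes [9]. The criterion of Ref. [10] applies to a given discrete channel, but does not optimize over control applied while the noise acts. The closest work is that of Kwon, Fischer, Lee and Jiang [11], which builds on autonomous error correction [12]. For signals that commute with all jump operators, they give a sufficient condition under which the logical error falls as a power of the correction rate. Static dressing fields that change the dissipator [13] and finite control rates under non-Markovian noise [14] have also been studied. To our knowledge, neither a necessary and sufficient condition nor an optimal rate was known for general Markovian noise with bounded control.

In this Letter we give both. The probe has fixed dimension $d$ and generator

$$
\mathcal L_\lambda\rho=-i[H(\lambda),\rho]+\sum_j\mathcal D[L_j]\rho,\qquad H(\lambda)=H_0+\sum_{a=1}^M\lambda_aG_a, \tag{1}
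$$

where $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. Only $\lambda\in[-1,1]^M$ is unknown, and the Hermitian operators $I,G_1,\dots,G_M$ are linearly independent. A *control of strength* $\nu$ is an additional generator on the probe and a noiseless ancilla,

$$
\mathcal C\rho=-i[V,\rho]+\sum_k\mathcal D[J_k]\rho,\qquad \|V\|+\Big\|\sum_kJ_k^\dagger J_k\Big\|\le\nu . \tag{2}
$$

A protocol has total evolution time $T$ and uses $N$ instantaneous discrete operations. It is *static* if the control is constant between these operations. A *driven* protocol may also change the control, and act on the ancilla alone, arbitrarily often at no cost.

For a word $w=(j_1,\dots,j_r)$ write $L_w=L_{j_r}\cdots L_{j_1}$, with $L_\emptyset=I$. Define

$$
\mathcal S_r=\operatorname{span}\{L_u^\dagger L_w:\ |u|,|w|\le r\},\qquad \mathcal S_\infty=\bigcup_r\mathcal S_r ,
$$

$$
m=\sup\{r:\ \text{no nonzero real combination of the }G_a\text{ lies in }\mathcal S_r\}. \tag{3}
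$$

HNLS is the condition $m\ge1$. The spaces $\mathcal S_r$ stop growing by $r=d^2-1$, so $m$ can be computed by linear algebra. Constants below may depend on the model (1), but not on the precision, the resources or the ancilla dimension.

**Theorem 1.** *If $m=\infty$, an adaptive static protocol learns every $\lambda_a$ to error $\epsilon$ with probability at least $1-\delta$, and has the following properties.*

1. *Its total evolution time is $O(\epsilon^{-1}\log(1/\delta))$.*
2. *It runs $O(\operatorname{polylog}(\epsilon^{-1}\delta^{-1}))$ experiments, with an ancilla of dimension $2d$.*
3. *Each experiment uses one static control, of strength independent of $\epsilon$ and $\delta$.*
4. *It tolerates state preparation and measurement (SPAM) errors below a constant.*

*If $m<\infty$, every protocol, static or driven, with $\nu=O(1)$ and $N=O(T)$ needs $T=\Omega(\epsilon^{-1-1/(m+1)})$.*

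Thus bounded control reaches the Heisenberg limit if and only if the unknown terms are independent modulo $\mathcal S_\infty$. Some examples show how this differs from HNLS.

- For qubits with independent dephasing, $\mathcal S_\infty$ consists of the diagonal matrices. The family of all non-diagonal Pauli terms has $m=\infty$.
- For a $k$-body Pauli coupling under single-qubit depolarizing noise, or for $Z^{\otimes k}$ under independent dephasing, $m=\lceil k/2\rceil-1$.
- For the Kerr term $(a^\dagger a)^2=a^{\dagger2}a^2+a^\dagger a$ under photon loss, truncated to $d\ge3$ levels, $m=1$. This example from Ref. [7] therefore needs unbounded control.
- Suppose there is one jump operator, with $d\ge3$ distinct eigenvalues and no two eigenvectors orthogonal. Then $\dim\mathcal S_1\le4$, so almost every signal satisfies HNLS. However, the products $P_i^\dagger P_j$ of its spectral projections span all matrices, so no signal has $m=\infty$.

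Our second result gives the price of the Heisenberg limit when $m$ is finite. It involves the same three resources as the lower bound of Ref. [3].

**Theorem 2.** *Let $1\le m<\infty$, and consider learning $\lambda$ to error $\epsilon$ with probability at least $2/3$. There are constants $c,C,\nu_0>0$ for which the following hold.*

1. *Every static protocol satisfies $\epsilon T\ge c$ and*
$$
(1+\nu)^m\,T\epsilon^2+N\epsilon^{1+1/m}\ \ge\ \frac{c}{\log^{4m+4}(1/\epsilon)} . \tag{4}
$$
2. *Conversely, a static protocol exists whenever $\nu\ge\nu_0$, $N\ge1$, $\epsilon T\ge C$ and*
$$
\nu^m\,T\epsilon^2+N\epsilon^{1+1/m}\ \ge\ C . \tag{5}
$$
3. *Every driven protocol satisfies*
$$
T\,\big[(1+\nu)T+N\big]^m\,\epsilon^{m+2}\ \ge\ c . \tag{6}
$$

By parts 2 and 3, the least value of $\nu+N/T$ compatible with $T=O(1/\epsilon)$ is $\Theta(\epsilon^{-1/m})$, with no logarithmic gap. For $Z^{\otimes k}$ under dephasing, part 1 shows that no static control improves the exponent $\lfloor(k-1)/2\rfloor$ obtained in Ref. [11].

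For many noise models, the constant strength in Theorem 1 can be arbitrarily small.

**Theorem 3.** *Suppose $m=\infty$ and the span of the words $L_w$ is closed under adjoints, as it is for Hermitian jump operators. Then for every $\nu>0$, an adaptive static protocol of strength $\nu$ with one ancilla qubit learns $\lambda$ to error $\epsilon$, with probability at least $1-\delta$, in time $C_\nu\,\epsilon^{-1}\log(1/\delta)$.*

For such noise, either every positive strength suffices or no finite strength does. We outline the arguments here and give complete proofs in the Supplemental Material (SM).

*The setup.* Fix a coefficient $\lambda_a$. Following Ref. [7], we take two probe states that agree on $\mathcal S_m$ and on the other unknown terms, but differ on $G_a$. Their purifications, labeled by a flag qubit, are the code words. Any $m$ jumps act identically on the two words, up to a fixed change of frame.

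The evolution between jumps could still separate the words, and Refs. [11,12] count it among the errors. We instead compensate for it with a static Hamiltonian of constant norm, adapting a device from the theory of invariant subsystems [15]. Only products of jump operators then remain, which is why the upper and lower bounds meet. When $m=\infty$, the flag becomes a noiseless subsystem [15,16].

*Phase estimation experiment.* The control subtracts the current estimate $H(\mu)$ and applies a recovery channel at rate $\gamma$. The flag then accumulates a phase at a rate approximately proportional to $\lambda_a-\mu_a$. The noise dephases it at rate $O(\gamma^{-m})$, and not at all when $m=\infty$. Imperfections caused by the signal shrink with $\lambda-\mu$, so they do not force $\gamma$ to grow.

*Learning protocol.* We halve the uncertainty in $\lambda$ repeatedly, as in Refs. [1,17]. At uncertainty $\eta$, each run lasts for a time of order $\min(1/\eta,\gamma^m)$.

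*Error and time analysis.* The last stages dominate, and the total time is $O(\epsilon^{-1}+\gamma^{-m}\epsilon^{-2})$.

For the converse we use the freedom to apply a unitary to the environment [18–20]. If the signal lies in $\mathcal S_{m+1}$, the environment can estimate it from coincidences of at most $m+1$ emitted quanta. A control of strength $\nu$ cannot change the probe much in less than a time $1/\nu$. Coincidences within that time therefore suffice, and the estimate has variance of order $\nu^m$ per unit time. We construct this observable explicitly. For static control, a polynomial kernel makes its bias negligible at a logarithmic cost.

*Discussion.* The Lindblad span is the first of a sequence of spaces, and the position of the signal in that sequence sets the control required. The lower bounds cover single-qubit fields as a special case. The protocols need more than such fields: they use joint control of the probe and ancilla, and adapt between experiments. Unknown Hamiltonian terms inside $\mathcal S_\infty$ do not prevent Heisenberg-limited learning of the others (Corollary S1).

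We have not determined the optimal time for driven protocols at bounded strength when $1\le m<\infty$. It lies between $\epsilon^{-1-1/(m+1)}$ and $\epsilon^{-2}$. We have also not optimized the dependence on $d$, or decided whether the logarithm in (4) is necessary.

---

# Supplemental Material

## Notations

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. A probe operator $X$ is identified with $X\otimes I$. Constants $c,C$ and those in $O(\cdot)$ depend only on the model (1), and may change from line to line. We take $\epsilon,\delta\le1/3$. When $m=\infty$, the terms $s^{m+1}$ and $\gamma^{-m}$ are read as zero, and $\gamma^m$ as infinity.

## I. Problem setup

A protocol uses an ancilla of arbitrary finite dimension. It consists of at most $N$ *segments* and a final measurement. Each segment starts with an arbitrary instantaneous instrument on probe and ancilla, with finitely many outcomes. This covers preparation, gates, measurement and reset. The duration and control of the segment are then chosen from the outcomes seen so far. The durations sum to at most $T$ on every branch.

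In a static protocol, each segment evolves under one generator $\mathcal L_\lambda+\mathcal C$ satisfying (2). In a driven protocol, each segment may have any finite number of pieces, each with its own control satisfying (2), separated by arbitrary channels on the ancilla. This includes feedback, because outcomes can be stored in the ancilla and conditioning a control on them does not increase its strength. Every static protocol is a driven protocol.

A protocol learns to error $\epsilon$ if, for every $\lambda$, its output satisfies $\|\hat\lambda-\lambda\|_\infty\le\epsilon$ with the stated probability.

## II. The phase estimation experiment

In this section $m\ge1$. Put $r=m$ if $m$ is finite, and $r=d^2$ otherwise.

### A. The code and the control

Fix $a$. The space $\mathcal S_m$ contains $I$ and is closed under adjoints. By (3), there is a Hermitian $\Delta$ with

$$
\operatorname{tr}(\Delta S)=0\quad(S\in\mathcal S_m),\qquad \operatorname{tr}(\Delta G_b)=\delta_{ab}.
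$$

Choose $g>0$, the same for all $a$, so that $\rho_0=I/d+g\Delta/2$ and $\rho_1=I/d-g\Delta/2$ are states. Let $\psi_0,\psi_1\in\mathcal H=\mathbb C^d\otimes\mathbb C^d$ purify them.

The families $(L_w\psi_0)_{|w|\le r}$ and $(L_w\psi_1)_{|w|\le r}$ have the same Gram matrix. Hence there is a unitary $U$ on $\mathcal H$ with

$$
UL_w\psi_0=L_w\psi_1\qquad(|w|\le r).
$$

Let $\mathcal V_k=\operatorname{span}\{L_w\psi_0:|w|\le k\}$, and let $P$ project onto $\mathcal V_{r-1}$. For an operator $X$ on $\mathcal H$ write $X'=U^\dagger XU$. With $K=\sum_jL_j^\dagger L_j$, the definition of $U$ gives

$$
L_j'P=L_jP,\qquad PK'P=PKP. \tag{S1}
$$

Let $\Pi_k$ project onto $\mathcal V_k\ominus\mathcal V_{k-1}$ for $0\le k<r$, where $\mathcal V_{-1}=0$, and let $\Pi_r=I-P$. Define

$$
Q_0=-\frac12\sum_k\Pi_kK\Pi_k-\sum_{k<l}\Pi_kK\Pi_l ,
$$

and define $Q_1$ by the same formula with $K'$ in place of $K$. Since $Q_0+Q_0^\dagger=-K$, we have $Q_0=-iA_0-K/2$ with $A_0$ Hermitian. Likewise $Q_1=-iA_1-K'/2$. Both operators are block upper triangular, so (S1) gives

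$$
Q_0\mathcal V_k\subseteq\mathcal V_k\quad(k<r),\qquad Q_1P=Q_0P. \tag{S2}
$$

Add a flag qubit. Given an estimate $\mu\in[-1,1]^M$, apply the control Hamiltonian

$$
V=-H(\mu)+A_0\otimes|0\rangle\langle0|+UA_1U^\dagger\otimes|1\rangle\langle1| ,
$$

whose norm is $O(1)$. For an orthonormal basis $\{|i\rangle\}$ of $\mathcal H$, let the recovery channel $\mathcal R$ have Kraus operators

$$
R_i=|\psi_0\rangle\langle i|\otimes|0\rangle\langle0|+|\psi_1\rangle\langle i|U^\dagger\otimes|1\rangle\langle1| . \tag{S3}
$$

The jump operators $\sqrt\gamma R_i$ give the static generator $\gamma(\mathcal R-\mathrm{id})$, of strength $\gamma$. By the Dyson expansion, adding this generator is equivalent to applying $\mathcal R$ at the points of a Poisson process of rate $\gamma$.

A *run* prepares $(\psi_0\otimes|0\rangle+\psi_1\otimes|1\rangle)/\sqrt2$ and evolves with $V$ for a time $t$, interrupted by recoveries. It ends with one more recovery and a measurement of Pauli $Y$ on the flag, with outcome $y=\pm1$.

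### B. Analysis of the phase estimation experiment

Pass to the frame obtained by applying $U^\dagger$ when the flag is $1$. In this frame, $\mathcal R$ resets $\mathcal H$ to $\psi_0$ and leaves the flag alone. Put

$$
E=H(\lambda)-H(\mu),\qquad\theta=\lambda_a-\mu_a,\qquad \eta\ge\|\lambda-\mu\|_\infty .
$$

Then $\|E\|\le C\eta$. Between recoveries, the flag block $\sigma=2\langle0|\rho|1\rangle$ obeys

$$
\dot\sigma=\mathcal M\sigma-i(E\sigma-\sigma E'),\qquad
\mathcal M\sigma=Q_0\sigma+\sigma Q_1^\dagger+\sum_jL_j\sigma L_j'^\dagger . \tag{S4}
$$

This evolution is a block of a quantum channel, so it contracts the trace norm.

Start from $\sigma_0=|\psi_0\rangle\langle\psi_0|$ and set $z(s)=\operatorname{tr}\sigma(s)$. Let $z_0(s)=\operatorname{tr}e^{s\mathcal M}\sigma_0$ be its value at $E=0$. Both have modulus at most one. An interval of length $s$ between recoveries multiplies the flag coherence by $z(s)$.

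**Lemma S1.** *For all $s\ge0$,*

$$
|z_0(s)-1|\le Cs^{m+1},\qquad |z(s)-z_0(s)|\le C\eta s,\qquad |z(s)-z_0(s)+ig\theta s|\le C\eta s^2 .
$$

*Proof.* Suppose $\sigma$ is supported on $\mathcal V_k$ on both sides, with $k<r$. By (S1) and (S2),

$$
\mathcal M\sigma=Q_0\sigma+\sigma Q_0^\dagger+\sum_jL_j\sigma L_j^\dagger .
$$

This operator is traceless and is supported on $\mathcal V_{k+1}$. By induction, $\operatorname{tr}\mathcal M^k\sigma_0=0$ for $1\le k\le r$. For finite $m$, Taylor's theorem and contractivity give the first bound.

If $m=\infty$, then $\mathcal V_r=\mathcal V_{r-1}$, because the chain grows strictly until it stabilizes and $\dim\mathcal H=d^2=r$. The induction then continues for all $k$, so $z_0\equiv1$.

Next, Duhamel's formula gives

$$
z(s)-z_0(s)=-i\int_0^s\operatorname{tr}\Big[e^{(s-v)\mathcal M}\big(E\sigma(v)-\sigma(v)E'\big)\Big]dv ,
$$

which implies the second bound. Replacing $e^{(s-v)\mathcal M}$ by the identity and $\sigma(v)$ by $\sigma_0$ changes the integrand by $O(\eta s)$. What remains is

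$$
\langle\psi_0|E-E'|\psi_0\rangle=\operatorname{tr}[(\rho_0-\rho_1)E]=g\theta .
$$

This proves the third bound. ∎

We use three schedules for a run, each with parameters $\tau$ and $\gamma$.

- **(A)** The duration is $t=\tau$, and recoveries form a Poisson process of rate $\gamma$.
- **(B)** The duration is exponentially distributed with mean $\tau$, and recoveries form an independent Poisson process of rate $\gamma$.
- **(C)** The duration is $t=\tau$, and discrete recoveries divide it into $\lceil\gamma\tau\rceil$ equal intervals.

**Lemma S2.** *For each schedule there is a known number $y_0$, independent of $\lambda$, such that*

$$
|\mathbb E y-y_0-g\theta\tau|\le C\eta\tau\big(\gamma^{-1}+\eta\tau+\tau\gamma^{-m}\big). \tag{S5}
$$

*Proof.* Let $s_1,s_2,\dots$ be the intervals between recoveries, which sum to $t$. Then $\mathbb Ey=-\operatorname{Im}\mathbb E\prod_iz(s_i)$. Define $y_0$ in the same way from $z_0$. We have

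$$
\prod_iz(s_i)-\prod_iz_0(s_i)=\sum_i\big(z(s_i)-z_0(s_i)\big)\prod_{j<i}z(s_j)\prod_{j>i}z_0(s_j).
$$

By Lemma S1, the product multiplying each difference is within $C(\eta t+\sum_js_j^{m+1})$ of $1$. Therefore

$$
\Big|\prod_iz(s_i)-\prod_iz_0(s_i)+ig\theta t\Big|\le C\eta\Big(\sum_is_i^2+\eta t^2+t\sum_is_i^{m+1}\Big).
$$

For every integer $q\ge2$,

$$
\mathbb E\Big[\sum_is_i^q\ \Big|\ t\Big]\le q!\,t\,\gamma^{1-q}. \tag{S6}
$$

This is immediate for (C). For (A) and (B), write $\sum_is_i^q=q\int_0^t\ell(v)^{q-1}dv$, where $\ell(v)$ is the time since the last recovery or the start. The variable $\ell(v)$ is stochastically dominated by an exponential variable of rate $\gamma$, which gives (S6). Finally, $\mathbb Et=\tau$ and $\mathbb Et^2\le2\tau^2$, so (S5) follows. ∎

## III. Recovering the coefficients

### A. Halving the uncertainty

Choose constants $\gamma_0\ge1$ and $c_1>0$ so that the right side of (S5) is at most $g\eta\tau/8$ whenever

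$$
\gamma\ge\gamma_0,\qquad \tau=c_1\min(1/\eta,\gamma^m).
$$

By Hoeffding's inequality, the mean $\bar y$ of $\lceil32(g\eta\tau)^{-2}\log(2/\delta')\rceil$ runs is within $g\eta\tau/4$ of $\mathbb Ey$, except with probability $\delta'$. In that event,

$$
\mu_a+\frac{\bar y-y_0}{g\tau}
$$

is within $3\eta/8$ of $\lambda_a$. A *stage* does this for every $a$ with the same $\mu$, then updates $\mu$ and clips it to $[-1,1]^M$. It reduces the uncertainty to at most $\eta/2$, in mean time $O\big((\eta^{-1}+\gamma^{-m}\eta^{-2})\log(1/\delta')\big)$.

Start at $\mu=0$ and let $k_*=\lceil\log_2(1/\epsilon)\rceil$. For $k=0,\dots,k_*-1$, run a stage with

$$
\eta=2^{-k},\qquad \delta'=\frac{\delta}{2M(k_*-k)^2}.
$$

The total failure probability is at most $\delta$. For fixed $\gamma$, summing over stages gives mean total time

$$
O\big((\epsilon^{-1}+\gamma^{-m}\epsilon^{-2})\log(1/\delta)\big). \tag{S7}
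$$

*Proof of Theorem 1 for $m=\infty$.* Use schedule (A) with $\gamma=\gamma_0$. Each run is one static experiment of strength $\|V\|+\gamma_0=O(1)$, with an ancilla of dimension $2d$. The total time is deterministic and is bounded by (S7). Since $\eta\tau=c_1$, each stage has $O(\log(1/\delta'))$ runs.

Suppose SPAM errors shift the mean of each outcome, conditional on earlier outcomes, by at most $gc_1/8$. The Azuma–Hoeffding inequality then bounds the error of a stage by $3\eta/8+\eta/8$, with the same failure probability. The uncertainty is still halved. ∎

*Proof of Theorem 2, part 2.* Take $\delta=1/10$. At least one term in (5) is at least $C/2$.

Suppose first that $N\epsilon^{1+1/m}\ge C/2$. At uncertainty $\eta$, use schedule (C) with $\gamma=\gamma_0\eta^{-1/m}$. Then $\tau=c_1/\eta$, and a run uses $O(\eta^{-1-1/m})$ segments. In total this takes time $O(1/\epsilon)$ and $O(\epsilon^{-1-1/m})$ segments. The only continuous control is $V$.

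Suppose instead that $\nu^mT\epsilon^2\ge C/2$. Use schedule (B) with $\gamma=\nu/2$. We implement the whole procedure in one segment.

Store the outcomes obtained so far in a finite classical register in the ancilla. Its value determines the current $a$, $\mu$ and $\tau$. Conditioned on this value, apply $V$, apply $\mathcal R$ at rate $\gamma$, and apply a readout channel at rate $1/\tau$. The readout channel recovers, measures $Y$, appends the result to the register and prepares the next run. After the last run, the register stays fixed.

This is a single static control of strength at most $\max\|V\|+\gamma+1/c_1$. For large $\nu_0$, this is at most $\nu$, and $\gamma\ge\gamma_0$. Run it for ten times the bound (S7). By Markov's inequality it finishes with probability at least $9/10$, so it succeeds with probability at least $4/5$.

In both cases the resources fit the given budget when $C$ is large. ∎

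### B. Unknown terms inside $\mathcal S_\infty$

We need a preliminary estimate at the standard quantum limit.

**Lemma S3.** *A Hamiltonian in a fixed bounded set can be estimated modulo the identity to error $\beta$, with probability $1-\delta$, from $O(\beta^{-2}\log(1/\delta))$ uncontrolled experiments of constant duration.*

*Proof.* For two such generators, Duhamel's formula gives

$$
e^{t\mathcal L}-e^{t\tilde{\mathcal L}}=t(\mathcal L-\tilde{\mathcal L})+O(t^2\|\mathcal L-\tilde{\mathcal L}\|).
$$

For a small constant $t$, the channel therefore determines the traceless part of the Hamiltonian, with a Lipschitz inverse. Estimate its finitely many matrix elements by sample means, and output a best fit. ∎

**Corollary S1.** *Let $m=\infty$, and suppose the Hamiltonian contains an additional unknown Hermitian term in $\mathcal S_\infty$ of norm $O(1)$. With ideal preparation and measurement, a static protocol of constant strength still learns $\lambda$ in time $O(\epsilon^{-1}\log(1/\delta))$.*

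*Proof.* Use Lemma S3 with $\beta=\sqrt\epsilon$, and subtract the estimate of the additional term in $V$. Up to a multiple of the identity, $E$ acquires a summand $S\in\mathcal S_\infty$ with $\|S\|^2\le C\epsilon\le C\eta$. We show that $S$ does not contribute to $z(s)$ at first order.

The range of $P$ is now invariant under $Q_0$ and all $L_j$. Hence $\mathcal M$ preserves the operators $X$ with $X=XP$, and acts on them as the trace-preserving generator built from $Q_0$ and the $L_j$. Similarly, on operators with $X=PX$ it acts as the trace-preserving generator built from $Q_1$ and the $L_j'$.

Put $\sigma_v=e^{v\mathcal M}\sigma_0=P\sigma_vP$. The first-order contribution of $S$ is then

$$
-i\int_0^s\operatorname{tr}[(S-S')\sigma_v]\,dv .
$$

Every $L_u^\dagger SL_w$ lies in $\mathcal S_\infty$, so it has equal expectations in $\rho_0$ and $\rho_1$. Thus $PSP=PS'P$, and the integral vanishes.

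The second-order remainder is $O(\|E\|^2s^2)=O(\eta s^2)$. The other first-order term is treated as in Lemma S1, giving $|z(s)-e^{-ig\theta s}|\le C\eta s^2$. Multiplying over intervals and using (S6) yields (S5) with $y_0=0$. Section III A now applies. ∎

### C. Arbitrarily weak control

*Proof of Theorem 3.* By hypothesis, the span of the words is a unital $*$-algebra, and it equals $\mathcal S_\infty$. Take a Hermitian basis $\{X_k\}$ of its commutant with $\|X_k\|\le1$, and put $U_k=e^{i\zeta X_k}$ with $0<\zeta\le1$. An operator commutes with $U_k$ exactly when it commutes with $X_k$. By the double commutant theorem, no nonzero real combination of the $G_a$ commutes with every $U_k$. Hence

$$
\|\lambda-\mu\|_\infty\le C_\zeta\max_k\|E-U_k^\dagger EU_k\| . \tag{S8}
$$

Fix $U=U_k$ and a pure probe state $\phi$. Perform a run with schedule (A) on the probe and flag alone, using $\psi_0=\phi$ and $\psi_1=U\phi$ in (S3). Use the Hamiltonian

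$$
V=\big(UH(\mu)U^\dagger-H(\mu)\big)\otimes|1\rangle\langle1| .
$$

Since $\|V\|\le2\zeta\|H(\mu)\|$, the strength is at most $\nu$ for $\gamma=\nu/2$ and small $\zeta$.

In the frame of Section II B, both flag values have the same jump operators, and their Hamiltonians are $H(\mu)+E$ and $H(\mu)+E'$. Including the recoveries,

$$
\dot\sigma=\mathcal L_\mu\sigma+\gamma\big(|\phi\rangle\langle\phi|\operatorname{tr}\sigma-\sigma\big)-i(E\sigma-\sigma E').
$$

At $E=0$ this evolution preserves the trace. Its solution is then within $2e^{-\gamma t}$, in trace norm, of the stationary state $\rho_\phi=\gamma(\gamma-\mathcal L_\mu)^{-1}|\phi\rangle\langle\phi|$. Applying Duhamel's formula twice gives

$$
\mathbb Ey=\tau\operatorname{tr}[(E-E')\rho_\phi]+O(\eta/\gamma+\eta^2\tau^2). \tag{S9}
$$

Let $\phi$ range over $d^2$ fixed states whose projectors span all operators. The map $\gamma(\gamma-\mathcal L_\mu)^{-1}$ has an inverse of norm at most $1+C/\gamma$. Together with (S8), this shows that the known linear map

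$$
\lambda-\mu\ \longmapsto\ \big(\operatorname{tr}[(E-U_k^\dagger EU_k)\rho_\phi]\big)_{k,\phi}
$$

has a left inverse of norm at most $C_\nu$, uniformly in $\mu$.

Set $\tau=c_2/\eta$ and estimate each mean to accuracy $c_2^2$. By (S9), applying the left inverse estimates $\lambda-\mu$ with error at most $C_\nu\eta(c_2+\eta/c_2)$. This is at most $\eta/2$ if $c_2$ is small and $\eta\le\eta_0$, where $c_2$ and $\eta_0$ depend only on $\nu$ and the model. A stage thus needs at most $C_\nu\log(1/\delta')$ runs.

Lemma S3 supplies an initial estimate with error $\eta_0$. Summing over stages as in Section III A completes the proof. ∎

## IV. The total evolution time lower bound

Let $m<\infty$; we allow $m=0$. Choose $G=\sum_av_aG_a\in\mathcal S_{m+1}$ with $v$ real and $\|v\|_\infty=1$. Fix an expansion

$$
G=\sum_{|u|,|w|\le m+1}g_{uw}L_u^\dagger L_w .
$$

We compare $\lambda=0$ with $\lambda=\vartheta v$, where $\vartheta=3\epsilon$. For a protocol that succeeds with probability $2/3$, the two output distributions have total variation distance at least $1/3$.

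### A. Reduction to a single window

For two channels, define

$$
D=\inf\|I-W^\dagger\widetilde W\| ,
$$

where $W$ and $\widetilde W$ range over their Stinespring isometries with a common environment. This is a variant of the channel fidelity of Ref. [20].

**Lemma S4.** *The quantity $D$ is subadditive under composition. A successful protocol has a branch on which the values of $D$ for the segment evolutions sum to at least $1/18$.*

*Proof.* For a composition, with identities on environments suppressed,

$$
I-W_1^\dagger W_2^\dagger\widetilde W_2\widetilde W_1=(I-W_1^\dagger\widetilde W_1)+W_1^\dagger(I-W_2^\dagger\widetilde W_2)\widetilde W_1 .
$$

This proves subadditivity.

Now consider a common instrument with isometry $\bigoplus_xY_x$, followed by channels that depend on the outcome $x$. The corresponding difference is $\sum_xY_x^\dagger(I-W_x^\dagger\widetilde W_x)Y_x$. Its norm is at most $\max_x\|I-W_x^\dagger\widetilde W_x\|$.

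By induction from the leaves, $D$ for the whole protocol is at most the largest sum along a branch. Two purified outputs whose measurement distributions are at distance at least $1/3$ have overlap at most $\sqrt{8/9}$. Hence $D\ge1-\sqrt{8/9}\ge1/18$. ∎

### B. The bound for a single window

Choose $\Lambda=c_0(1+\nu)$ to be at least $1$, at least $\|G\|$, and at least the norm of every Heisenberg generator $(\mathcal L_0+\mathcal C)^\dagger$ allowed by (2). The constant $c_0$ does not depend on the ancilla. A *window* is a part of a segment of length $s\le1/\Lambda$.

**Lemma S5.** *Every window satisfies*

$$
D\le C\epsilon s, \tag{S10}
$$

$$
D\le C\big(\epsilon\Lambda s^2+\epsilon^2s^{1-m}\big). \tag{S11}
$$

*A window with static control also satisfies*

$$
D\le C\epsilon^2s^{1-m}\log^{4m+4}(1/\epsilon). \tag{S12}
$$

*Proof.* **Step 1: the dilation.** We use the quantum jump representation [21]. A record $\omega$ is a finite set of times in $[0,s]$, each labeled by a noise operator $L_j$ or a control operator $J_k$. In a driven window, it also lists Kraus indices for the ancilla channels. We integrate over ordered times and sum over labels.

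Let $B(\omega)$ be the time-ordered product of the listed operators, with the no-jump propagators for $\lambda=0$ between them. Then $(W\varphi)(\omega)=B(\omega)\varphi$ is a Stinespring isometry, whose environment is the $L^2$ space of records. Let $\widetilde W$ be the same construction for $\lambda=\vartheta v$.

Write $\Phi_{t,t'}$ for the Heisenberg propagator over $[t,t']$ at $\lambda=0$. It is a unital contraction. Let $\alpha$ and $\beta$ be sets of labeled noise jumps, whose times together are $t_1<\dots<t_n$. Splitting $\omega$ at these times and summing the Dyson series on each interval gives

$$
\int B(\omega\cup\alpha)^\dagger B(\omega\cup\beta)\,d\omega
=\Phi_{0,t_1}\mathcal J_1\Phi_{t_1,t_2}\mathcal J_2\cdots\Phi_{t_{n-1},t_n}\mathcal J_n(I). \tag{S13}
$$

Here $\mathcal J_i(X)=L_j^\dagger X$ for a jump $j$ in $\alpha$, and $\mathcal J_i(X)=XL_j$ for a jump $j$ in $\beta$.

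The same computation with $\alpha=\beta$ inserts the maps $X\mapsto L_j^\dagger XL_j$. Integrating over $\alpha$ bounds the component $W_k$ of $W$ that has exactly $k$ noise jumps:

$$
\|W_k\|^2\le\frac{(\Gamma s)^k}{k!},\qquad \Gamma=\sum_j\|L_j\|^2 . \tag{S14}
$$

Expanding $\widetilde W$ in $\vartheta$ instead inserts the maps $X\mapsto-i\vartheta XG$. With $x=\vartheta s\|G\|\le1$, the term of order $k$ in $W^\dagger\widetilde W$ has norm at most $x^k/k!$. Therefore

$$
\|W^\dagger\widetilde W-I+i\vartheta\overline G\|\le x^2,\qquad \overline G=\int_0^s\Phi_{0,t}(G)\,dt . \tag{S15}
$$

This proves (S10). Since $\overline G$ is Hermitian, it also gives $\|\widetilde W-W\|^2\le2x^2$.

**Step 2: a unitary on the environment.** Let $h$ be a bounded Hermitian operator on the environment. Then $e^{i\vartheta h}\widetilde W$ dilates the same channel as $\widetilde W$, and

$$
W^\dagger e^{i\vartheta h}\widetilde W=W^\dagger\widetilde W+W^\dagger(e^{i\vartheta h}-I)W+W^\dagger(e^{i\vartheta h}-I)(\widetilde W-W).
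$$

Because $|e^{iy}-1-iy|\le y^2/2$ for real $y$, the second term is within $\vartheta^2\|hW\|^2/2$ of $i\vartheta W^\dagger hW$. The third term has norm at most $\sqrt2\,x\vartheta\|hW\|$. With (S15), we obtain

$$
D\le\vartheta\|W^\dagger hW-\overline G\|+C\vartheta^2\big(\|hW\|^2+s^2\big). \tag{S16}
$$

**Step 3: construction of $h$.** Fix words $u,w$ in the expansion of $G$, with $n=|u|+|w|\ge1$. Let

$$
\Sigma=\{0\le t_1\le\dots\le t_n\le s\}.
$$

For $\mathbf t\in\Sigma$, let $\beta(\mathbf t)$ place the letters of $w$ at the first $|w|$ times, and let $\alpha(\mathbf t)$ place those of $u$ at the remaining times. Let $F(\mathbf t)$ be the right side of (S13).

Suppose that for each such pair we have a real function $\kappa$ on $\Sigma$ with

$$
\|\kappa\|_{L^2}\le b\,s^{1-n/2},\qquad
\Big\|\int_\Sigma\kappa F-\int_0^s\Phi_{0,t}(L_u^\dagger L_w)\,dt\Big\|\le\chi, \tag{S17}
$$

where $b\ge1$. We claim that

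$$
D\le C\big(\epsilon\chi+\epsilon^2b^2s^{1-m}\big). \tag{S18}
$$

Define an operator on the environment by

$$
\langle\xi',h_{uw}\xi\rangle=\int_\Sigma\kappa(\mathbf t)\int\overline{\xi'(\omega\cup\alpha(\mathbf t))}\;\xi(\omega\cup\beta(\mathbf t))\,d\omega\,d\mathbf t .
$$

By (S13), $W^\dagger h_{uw}W=\int_\Sigma\kappa F$. On the sector with $k$ noise jumps, $h_{uw}$ vanishes if $k<|w|$. Otherwise it maps into the sector with $k'=k-|w|+|u|$ noise jumps.

To bound it, extend $\kappa$ by zero so that the times of $\alpha$ and $\beta$ range independently. Apply Cauchy–Schwarz first in $\mathbf t$ and then in $\omega$. A record with $k$ noise jumps can be written as $\omega\cup\beta$ in at most $\binom k{|w|}$ ways, and similarly for $\alpha$. The norm on this sector is therefore at most

$$
\binom{k'}{|u|}^{1/2}\binom{k}{|w|}^{1/2}\|\kappa\|_{L^2}\le2^{k+n}\|\kappa\|_{L^2}.
$$

Using (S14), $s\le1$ and $|u|\le m+1$, we find

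$$
\|h_{uw}W\|\le\|\kappa\|_{L^2}\sum_{k\ge|w|}2^{k+n}\frac{(\Gamma s)^{k/2}}{\sqrt{k!}}
\le Cb\,s^{1-|u|/2}\le Cb\,s^{(1-m)/2}.
$$

The final bound also holds for $h_{uw}^\dagger W$, by exchanging the roles of $u$ and $w$. For the empty pair, take $h_{\emptyset\emptyset}=sI$, which has no error and obeys the same bound.

The matrix elements of $B(\omega)$ span a finite-dimensional subspace of the environment. Compress each $h_{uw}$ to this subspace. This makes it bounded, leaves $W^\dagger h_{uw}W$ unchanged and preserves both norm bounds.

Let $h$ be the Hermitian part of $\sum g_{uw}h_{uw}$. Then $\|W^\dagger hW-\overline G\|\le C\chi$ and $\|hW\|^2\le Cb^2s^{1-m}$. Substituting into (S16) proves (S18).

**Step 4: the kernel for driven control.** Take the constant $\kappa=n!\,s^{1-n}$. Its integral over $\Sigma$ is $s$, and we may take $b=O(1)$.

Let $X$ act on the probe alone. In the Heisenberg picture, each ancilla channel fixes $X$, and a piece of evolution of length $t$ moves it by at most $\Lambda t\|X\|$. All these maps are contractions, so telescoping gives

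$$
\|\Phi_{t,t'}(X)-X\|\le\Lambda(t'-t)\|X\| .
$$

Apply this to (S13) from the inside out. It gives $F(\mathbf t)=L_u^\dagger L_w+O(\Lambda s)$, and the same estimate holds for $\Phi_{0,t}(L_u^\dagger L_w)$. Thus $\chi\le C\Lambda s^2$, and (S18) gives (S11).

**Step 5: the kernel for static control.** Let $f$ be a real polynomial of total degree at most $p$, where $p\ge1$. Suppose $|f|$ attains its maximum over $\Sigma$ at $\mathbf t_*$.

For $\mathbf t\in\Sigma$, Markov's polynomial inequality bounds the derivative of $y\mapsto f(\mathbf t_*+y(\mathbf t-\mathbf t_*))$ on $[0,1]$ by $2p^2\|f\|_{L^\infty}$. Hence $|f|\ge\|f\|_{L^\infty}/2$ on the copy of $\Sigma$ shrunk toward $\mathbf t_*$ by the factor $1/(4p^2)$. That copy has volume $(4p^2)^{-n}s^n/n!$, so

$$
\|f\|_{L^\infty}\le Cp^ns^{-n/2}\|f\|_{L^2}.
$$

On these polynomials, the functional $f\mapsto\int_0^sf(t,\dots,t)\,dt$ therefore has norm at most $Cp^ns^{1-n/2}$ with respect to $L^2(\Sigma)$. Let $\kappa$ be its Riesz representative. Then

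$$
\int_\Sigma\kappa f=\int_0^sf(t,\dots,t)\,dt,\qquad \|\kappa\|_{L^2}\le Cp^ns^{1-n/2},\qquad \|\kappa\|_{L^1}\le Cp^ns .
$$

The identity extends entrywise to operator-valued polynomials.

For static control, $\Phi_{t,t'}=e^{(t'-t)\mathcal G}$ with $\|\mathcal G\|\le\Lambda$. Expand every exponential in (S13). The terms of total degree $k$ sum to an operator of norm at most $C(\Lambda t_n)^k/k!\le C/k!$. Thus $F$ is uniformly within $C/p!$ of a polynomial of degree $p$. Moreover,

$$
F(t,\dots,t)=\Phi_{0,t}(L_u^\dagger L_w).
$$

Since $n\le2m+2$, condition (S17) holds with

$$
b=Cp^{2m+2},\qquad \chi=Cs\,p^{2m+2}/p! .
$$

Take $p=\lceil\log(1/\epsilon)\rceil$. Then $\chi\le Cse^{-p}\le Cs\epsilon$. Since $s\le s^{1-m}$, (S18) gives (S12). ∎

### C. Proof of the lower bounds

Consider the branch supplied by Lemma S4. Dividing its segments into windows and summing (S10) gives $\epsilon T\ge c$ for every protocol.

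*Proof of Theorem 2, part 1.* Put $\ell_\epsilon=\log^{4m+4}(1/\epsilon)$. Divide a segment of duration $t\ge1/\Lambda$ into $\lceil\Lambda t\rceil$ equal windows. Their length lies between $1/(2\Lambda)$ and $1/\Lambda$. By (S12), the segment contributes at most $C\ell_\epsilon\Lambda^mt\epsilon^2$.

Now consider a segment of duration $s<1/\Lambda$. If $s\le\epsilon^{1/m}$, use (S10). Otherwise use (S12), with $s^{1-m}\le\epsilon^{1/m-1}$. In either case it contributes at most $C\ell_\epsilon\epsilon^{1+1/m}$.

There are at most $N$ segments, so

$$
\frac1{18}\le C\ell_\epsilon\big[(1+\nu)^mT\epsilon^2+N\epsilon^{1+1/m}\big].
$$

This is (4). ∎

*Proof of Theorem 2, part 3, and of Theorem 1 for $m<\infty$.* Put $\mathcal A=(1+\nu)T+N$, and fix $s\le1/\Lambda$. Divide each segment into windows of length $s$ and at most one shorter remainder. Apply (S11) to the full windows and (S10) to the remainders. This gives

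$$
\frac1{18}\le C\big(\epsilon s\mathcal A+\epsilon^2Ts^{-m}\big).
$$

Choose $s=c'/(\epsilon\mathcal A)$. Since $\epsilon\mathcal A\ge(1+\nu)\epsilon T\ge c(1+\nu)$, we have $s\le1/\Lambda$ for a small constant $c'$. Decreasing $c'$ makes the first term at most $1/36$. It follows that

$$
T\mathcal A^m\epsilon^{m+2}\ge c ,
$$

which is (6). The argument also holds for $m=0$.

If $\nu=O(1)$ and $N=O(T)$, then $\mathcal A=O(T)$. Hence $T^{m+1}\epsilon^{m+2}=\Omega(1)$, that is, $T=\Omega(\epsilon^{-1-1/(m+1)})$. ∎
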